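# A Short Proof of Extended Granger Causality and of the Strict Causality Test for Recursive Linear Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Granger's test can report links that do not exist when a network contains direct feedthroughs. Dimovska and Materassi addressed this problem with two theorems: a necessary and sufficient condition for an extended form of Granger noncausality, and a test for strict causality. Both concern stable, causal, rational networks that have a delay in every loop and are driven by mutually uncorrelated noises with positive spectra. This article gives a short proof of both theorems with no additional hypotheses, after correcting a misprint in the statement of the first. Evaluating the closed-loop transfer matrix at infinity yields a three-term decomposition of a node signal, and each theorem follows by projecting it. The proof also shows that the parents of just one of the two tested nodes suffice for the strict causality test.**

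***Index Terms*—Granger causality, network reconstruction, stochastic processes, Wiener filtering.**

## Notation

- $\mathcal F^+$: Stable causal real-rational transfer functions.
- $K(\infty)$: Direct feedthrough of $K\in\mathcal F^+$.
- $\frac1z x$, $\frac1z S$: The process $x$, or each process in $S$, delayed by one step.
- $\Phi_{xx}$: Power spectral density matrix of $x$.
- $P_Xv$: Causal Wiener estimate of $v$ from the processes in $X$.
- $W_{v,[x]|X}$: Transfer function that acts on $x\in X$ in $P_Xv$.

## I. Introduction

In physiology, climate science, and economics, the links of a network often have to be inferred from recordings of its ordinary operation. One then needs to know when a relation found among the recorded signals certifies an actual link. Dimovska and Materassi [1] gave such certificates for linear networks in which feedback and instantaneous influences occur together.

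The classical tool is Granger causality [2]; see [3] for a recent survey. For linear networks with uncorrelated noises and strictly causal links, it recovers the graph [4]. Variants that allow instantaneous effects include [5] and [6]. Building on [7], the article [1] proves two theorems for networks with a delay in every loop. The first [1, Th. III.3] characterizes when the past of one node is useless for estimating another from its own past and its remaining parents. The second [1, Th. III.6] shows that the absence of a feedthrough between two nodes is visible in a suitable pair of Wiener filters. Together they imply that, given exact spectra, the Mixed Delay (MD) algorithm reports no false links. A variant of this algorithm is used in [8].

The only proofs of these two statements in full that we know of are those in [1]. They start with an induction over ancestors and a computation of the predictor of a node from its parents. The first theorem then takes two separate derivations, one of them on a modified graph. The second takes a partition of the nodes into seven classes, two innovation processes, a family of auxiliary residuals, and several changes of spanning set. A related line of work establishes global Markov properties for vector autoregressive moving-average models with instantaneous effects [9]. Those results assume independent innovations and concern finite sets of variables, and they do not give the cancellation condition in the first theorem.

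Here both theorems are read off one identity,

$$y_j=H_{ji}(\infty)\,y_i+r+\epsilon_j,$$

in which $r$ lies in the span of the regressors and $\epsilon_j$ is orthogonal to that span. The induction is replaced by the fact that the inverse of a triangular matrix is triangular. The first theorem needs one projection. For the second, we condition only on the parents of whichever node comes later in the instantaneous order. The same identity then applies, and none of the auxiliary constructions is needed. The only outside result we use is the classical existence of the causal Wiener filter, which is already needed to state the theorems.

The ingredients are not new. The innovation $\epsilon_j$ and its substitution into the node equation appear in the proof of [1, Prop. III.2]. Orthogonality of a disturbance to all earlier variables is the basic property of Wold's recursive systems [10]. The triangular form of the feedthrough matrix is standard in network identification [11]. Equation (6) below is a dynamic version of Cochran's omitted-variable formula [12]. Separating two nonadjacent nodes by the parents of the later one is a familiar device for directed acyclic graphs [13]. Our contribution is to combine these into one short argument.

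Section II fixes the setting, and Section III contains the proofs. Section IV deduces the guarantee for the MD algorithm. Section V gives an example that explains the corrected misprint, and Section VI concludes.

## II. Preliminary Notions

### A. Transfer Function Spans and Causal Wiener Filtering

All processes are real, zero-mean, and jointly wide-sense stationary in discrete time. Their spectra and cross-spectra are real-rational with no poles on the unit circle. Orthogonality refers to $\langle u,v\rangle=E[u(t)v(t)]$, and processes at distance zero are identified.

Let $\mathcal F^+$ be the ring of real-rational functions with no poles in $|z|\geq1$, infinity included. We call its elements *causal*, so that causality includes stability, as it does in [1]. A causal $K$ is *strictly causal* if $K(\infty)=0$, or equivalently if $zK$ is causal.

For a list $X=(x_1,\dots,x_m)$, let $\operatorname{ctfspan}(X)$ be the space of sums $\sum_kK_kx_k$ with *coefficients* $K_k\in\mathcal F^+$. Splitting $K=K(\infty)+(K-K(\infty))$ gives

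$$\operatorname{ctfspan}(x)=\mathbb Rx+\operatorname{ctfspan}\left(\tfrac1zx\right).\tag{1}$$

**Proposition II.1 (Causal Wiener filter, see [14]):** Suppose that $\Phi_{XX}$ is positive definite on the unit circle. Then each element of $\operatorname{ctfspan}(X)$ has unique coefficients, and each process $v$ has an orthogonal projection $P_Xv$ onto $\operatorname{ctfspan}(X)$.

The Appendix recalls the textbook derivation. We write $W_{v,[x]|X}$ for the coefficient of $x$ in $P_Xv$. *Wiener separation*, written $\operatorname{wsep}(v,S,x)$, means that $W_{v,[x]|S\cup\{x\}}=0$.

### B. Linear Dynamic Influence Models

A linear dynamic influence model (LDIM) relates noises $e=(e_1,\dots,e_n)^T$ and outputs $y=(y_1,\dots,y_n)^T$ by

$$y=e+H(z)y.\tag{2}$$

A *graphical representation* of it is a directed graph on $V=\{y_1,\dots,y_n\}$ in which each edge is either single-headed or double-headed, subject to two rules:

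- If $H_{jk}\neq0$, there is an edge from $y_k$ to $y_j$.
- If $H_{jk}(\infty)\neq0$, that edge is single-headed.

Superfluous edges are allowed. The source of an edge into $y_j$ is a single-headed or double-headed *parent* of $y_j$, according to the type of the edge. The graph is *recursive* if no directed loop, self-loops included, consists only of single-headed edges.

We make the following assumptions.

- **(A1)** The entries of $H$ and of $T=(I-H)^{-1}$ are causal.
- **(A2)** $\Phi_{ee}$ is diagonal and is positive definite on the unit circle.
- **(A3)** A recursive graphical representation $G$ is given.

These hold for every LDIM that is causal, causally well-posed, topologically detectable, and recursive in the terminology of [1]. When no graph is specified, $G$ can be taken to be the perfect representation of [1].

By (A3), we can number the nodes so that every single-headed edge goes from a lower to a higher index. We fix such a numbering. Then $H(\infty)$ is strictly lower triangular, so

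$$T(\infty)=(I-H(\infty))^{-1}\ \text{ is lower triangular.}\tag{3}$$

By (A1) and (A2), $\Phi_{yy}=T\Phi_{ee}T^*$ is positive definite on the unit circle. Selecting outputs takes a principal submatrix, and delaying some of them conjugates it by a diagonal unitary matrix. Hence Proposition II.1 applies to every list of distinct outputs, each delayed or not. It also applies to $\frac1ze_j$. Let $F_j$ be the causal Wiener filter estimating $e_j$ from $\frac1ze_j$, and define the *innovation*

$$\epsilon_j=\left(1-\frac{F_j}{z}\right)e_j .$$

By construction, $\epsilon_j\perp\operatorname{ctfspan}(\frac1ze_j)$.

## III. Main Results

We first derive the decomposition and then project it to obtain the two theorems. Theorems and corollaries carry the numbers that they have in [1].

For distinct nodes $y_i$ and $y_j$, let $S_c$ and $S_s$ be the sets of single-headed and double-headed parents of $y_j$, respectively, in $V\setminus\{y_i,y_j\}$. Put

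$$R=S_c\cup\tfrac1zS_s\cup\left\{\tfrac1zy_i,\tfrac1zy_j\right\},\qquad M=\operatorname{ctfspan}(R).$$

### A. Extended Granger Causality

**Lemma III.1:** Assume (A1)–(A3). If $K$ is a causal row vector with $K_k(\infty)=0$ for all $k\geq j$, then $\epsilon_j\perp Ky$.

*Proof:* Write $Ky=\sum_kL_ke_k$, where $L=KT$ is causal. By (3),

$$L_j(\infty)=\sum_{k\geq j}K_k(\infty)T_{kj}(\infty)=0 .$$

So $L_je_j$ lies in $\operatorname{ctfspan}(\frac1ze_j)$ and is orthogonal to $\epsilon_j$. The terms $L_ke_k$ with $k\neq j$ are orthogonal to $\epsilon_j$ because $\Phi_{ee}$ is diagonal. ■

**Proposition III.2 (Decomposition of a node):** Assume (A1)–(A3) and let $i\ne j$. Then

$$y_j=H_{ji}(\infty)\,y_i+r+\epsilon_j,\qquad r\in M,\quad\epsilon_j\perp M,\tag{4}$$

and the coefficient of $\frac1zy_i$ in $r$ is $zH_{ji}-zH_{ji}(\infty)-F_jH_{ji}$.

*Proof:* The undelayed members of $R$ have indices below $j$, so Lemma III.1 gives $\epsilon_j\perp M$. Define $r$ by the equality in (4). Substituting $e_j=y_j-\sum_kH_{jk}y_k$ into $\epsilon_j$ gives

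$$r=\frac{F_j}{z}\,y_j+\left(1-\frac{F_j}{z}\right)\sum_kH_{jk}y_k-H_{ji}(\infty)\,y_i .$$

The filter acting here on an output is causal for the nodes in $S_c$, strictly causal for those in $S_s\cup\{y_i,y_j\}$, and zero for the rest. Thus $r\in M$. Multiplying the filter on $y_i$ by $z$ gives the stated coefficient. ■

**Theorem III.3 (Extended Granger causality):** Assume (A1)–(A3) and let $i\neq j$. The relation $\operatorname{wsep}\left(y_j,\,S_c\cup\frac1zS_s\cup\{\frac1zy_j\},\,\frac1zy_i\right)$ holds exactly when one of the following does:

a) $H_{ji}=0$;

b) $H_{ji}(\infty)\neq0$ and

$$H_{ji}(\infty)\,W_{y_i,[\frac1zy_i]|R}=-\left[zH_{ji}-zH_{ji}(\infty)-F_jH_{ji}\right].\tag{5}$$

*Proof:* Projecting (4) onto $M$ gives $P_Ry_j=H_{ji}(\infty)P_Ry_i+r$. Comparing the coefficients of $\frac1zy_i$, we get

$$W_{y_j,[\frac1zy_i]|R}=H_{ji}(\infty)\,W_{y_i,[\frac1zy_i]|R}+zH_{ji}-zH_{ji}(\infty)-F_jH_{ji}.\tag{6}$$

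The separation in the statement means that (6) vanishes. If $H_{ji}(\infty)\neq0$, this is (5). If $H_{ji}(\infty)=0$, then (6) equals $(z-F_j)H_{ji}$. The rational function $z-F_j$ is nonzero because $F_j(\infty)$ is finite, so the product vanishes exactly when $H_{ji}=0$. ■

*Observation 1:* In the printed statement of [1, Th. III.3], the filter in b) lists $S_s$ where $R$ has $\frac1zS_s$. The proof in [1] uses $\frac1zS_s$, so the theorem above is the one established there. Section V shows that the statement is false without this delay.

**Corollary III.4 (Classical Granger causality):** Assume (A1) and (A2), and let every entry of $H$ be strictly causal. For $i\neq j$, the filter $W_{y_j,[\frac1zy_i]|\frac1zV}$ vanishes exactly when $H_{ji}$ does.

*Proof:* Apply Theorem III.3 to the graph with every possible edge present and double-headed. Case b) cannot occur. ■

**Corollary III.5 (Detection of a link):** Assume (A1)–(A3) and let $i\neq j$. If no disjoint sets $S^+,S^-\subseteq V\setminus\{y_i,y_j\}$ satisfy

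$$\operatorname{wsep}\left(y_j,\,S^+\cup\tfrac1zS^-\cup\{\tfrac1zy_j\},\,\tfrac1zy_i\right),\tag{7}$$

then $H_{ji}\neq0$.

*Proof:* If $H_{ji}=0$, then $S_c$ and $S_s$ satisfy (7) by Theorem III.3. ■

### B. Test for Strict Causality

The second theorem uses the same sets and the same decomposition.

**Theorem III.6 (Strict causality test):** Assume (A1)–(A3), let $i\neq j$, and suppose that $H_{ji}(\infty)=H_{ij}(\infty)=0$. Then some disjoint sets $S^+,S^-\subseteq V\setminus\{y_i,y_j\}$ satisfy both

$$W_{y_j,[y_i]|(y_i,\frac1zy_j,S^+,\frac1zS^-)}(\infty)=0\quad\text{and}\quad W_{y_i,[y_j]|(y_j,\frac1zy_i,S^+,\frac1zS^-)}(\infty)=0.\tag{8}$$

The sets can be chosen among the parents of just one of the two nodes.

*Proof:* The statement is symmetric in $i$ and $j$, so assume $i<j$. Take $S^+=S_c$ and $S^-=S_s$. By (4), $y_j=r+\epsilon_j$ with $r\in M$. By (1), the two lists of regressors in (8) span, respectively,

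$$M+\mathbb Ry_i\qquad\text{and}\qquad M+\mathbb Ry_j=M+\mathbb R\epsilon_j .$$

Since $i<j$, Lemma III.1 gives $\epsilon_j\perp M+\mathbb Ry_i$. Hence the projection of $y_j$ onto the first space is $r$.

The residual $y_i-P_Ry_i$ is orthogonal to $M$. It lies in $M+\mathbb Ry_i$, so it is also orthogonal to $\epsilon_j$. Hence the projection of $y_i$ onto the second space is $P_Ry_i$.

Both projections lie in $M$, where $y_i$ and $y_j$ enter only through strictly causal filters. Uniqueness of coefficients gives (8). ■

**Corollary III.7 (Detection of a feedthrough):** Assume (A1)–(A3) and let $i\neq j$. If no disjoint sets $S^+,S^-\subseteq V\setminus\{y_i,y_j\}$ satisfy (8), then $H_{ji}(\infty)\neq0$ or $H_{ij}(\infty)\neq0$.

*Proof:* This is the contrapositive of Theorem III.6. ■

## IV. Guarantee for the MD Algorithm

For each pair of distinct nodes, the MD algorithm of [1] runs up to three searches over disjoint sets $S^+,S^-\subseteq V\setminus\{y_i,y_j\}$. It looks for sets that satisfy

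1. condition (8);
2. condition (7);
3. condition (7) with $i$ and $j$ exchanged.

It reports a link between $y_i$ and $y_j$ when one of the searches fails.

Assume (A1)–(A3), and suppose that the filters are computed from the exact spectrum of $y$. If $H_{ji}=H_{ij}=0$, the first search succeeds by Theorem III.6 and the other two succeed by Theorem III.3. Every reported link is therefore present in the network. As in [1], this does not exclude missed links.

## V. Example

Let $e$ be white with identity covariance, and consider

$$y_1=e_1,\qquad y_2=\left(1+\tfrac1{2z}\right)y_1+e_2,\qquad y_3=y_1+\tfrac1zy_2+e_3 .$$

Let $G$ have single-headed edges from $y_1$ to $y_2$ and to $y_3$, and a double-headed edge from $y_2$ to $y_3$. Assumptions (A1)–(A3) hold.

Take $i=1$ and $j=3$. Then $S_c=\emptyset$, $S_s=\{y_2\}$, $R=\frac1zV$, $F_3=0$, and $H_{31}=1$. We have $P_Ry_1=0$ and $P_Ry_3=\frac1zy_2$. So the Wiener separation of Theorem III.3 holds although $H_{31}\ne0$. This is case b), with both sides of (5) equal to zero.

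Now leave $S_s$ undelayed in (5), as printed in [1]. The estimate of $y_1$ from $(\frac1zy_1,\frac1zy_3,y_2)$ is

$$\tfrac12y_2-\tfrac14\cdot\tfrac1zy_1=\tfrac12(e_1+e_2),$$

because the error $\frac12(e_1-e_2)$ is orthogonal to $y_2$ and to $\operatorname{ctfspan}(\frac1zV)$. Condition b) would then read $-\frac14=0$. Neither a) nor b) would hold, although the separation does. The delay in Observation 1 is therefore necessary.

## VI. Conclusion

Under (A1)–(A3), both main theorems of [1] follow from the decomposition (4). Projecting it gives formula (6), whose vanishing is the extended Granger criterion. When neither node has a feedthrough to the other, the innovation of the later node is orthogonal to the earlier one, and this gives both halves of the strict causality test. Recursiveness enters only through a numbering of the nodes that makes $H(\infty)$ strictly lower triangular.

## Appendix

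### Derivation of Proposition II.1

Regard $X$ as a column vector. For a causal row vector $K$,

$$\|KX\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\left(K\Phi_{XX}K^*\right)(e^{\mathrm i\omega})\,d\omega .$$

So $KX=0$ forces $K=0$, which proves uniqueness.

For existence we use rational spectral factorization [14]. It states that a real-rational spectral density matrix that has no poles on the unit circle and is positive definite there equals $Q(z)Q(1/z)^T$, where $Q$ and $Q^{-1}$ have entries in $\mathcal F^+$. Apply this to $\Phi_{XX}$. The process $w=Q^{-1}X$ is white with identity covariance, and $\operatorname{ctfspan}(w)=\operatorname{ctfspan}(X)$.

The rows $c_m=E[v(t)w(t-m)^T]$ are the Laurent coefficients of a rational cross-spectrum with no poles on the unit circle. By partial fractions, $C=\sum_{m\geq0}c_mz^{-m}$ has entries in $\mathcal F^+$. The variable $(v-Cw)(t)$ is uncorrelated with $w(t-m)$ for every $m\geq0$. Hence $v-Cw\perp\operatorname{ctfspan}(X)$, and $P_Xv=CQ^{-1}X$. ■
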